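\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}
\newcommand{\FF}{\mathbb F}
\newcommand{\C}{\mathcal C}
\newcommand{\vc}{\mathbf c}
\newcommand{\vs}{\mathbf s}
\newcommand{\vt}{\mathbf t}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\raff}{r_{\rm aff}}
\newcommand{\rlin}{r_{\rm lin}}
\newcommand{\Per}{{\rm Per}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}

\begin{document}

\title{Optimal Rates of Affine and Linear Codes\\with Distinct DNA Sequence Profiles}
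\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chang, Chrisnata, Ezerman, and Kiah used parity conditions and fixed addresses to encode data into words of length $n$ with distinct $\ell$-gram profile vectors. We determine how far one can go with fixed symbols and parity checks, that is, with affine codes over a fixed finite field $\FF_q$. Let $L=\log_q n\le\ell$. For $\ell=o(L^2)$, the least redundancy of such a code is $(1+o(1))nL/(2\ell-L)$. For $n\ge(2+\epsilon)\ell$, it is $\Theta(nL/\ell+n/\sqrt\ell)$, whereas one check is known to suffice for $n<2\ell$. Explicit codes attain both estimates. For linear codes, the least redundancy is $\max\{(n-\ell)/2,\,nL/\ell\}+o(n)$. Thus, at read length $\beta L$ with $\beta>1$, where unrestricted codes have rate one, the optimal affine rate is $1-1/(2\beta-1)$ and the optimal linear rate is $\min\{1/2,\,1-1/\beta\}$.
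\end{abstract}

\section{Introduction}

A word that is stored in DNA is usually retrieved in pieces. The sequencer returns many short substrings, called reads, and does not report where they came from. In the errorless form of the DNA storage channel of Kiah \emph{et al.} \cite{KPM}, the input is a $q$-ary word of length $n$ and the output is its \emph{profile vector}, which counts each substring of length $\ell$. A code is decodable exactly when its words have distinct profile vectors.

Chang \emph{et al.} \cite{CCEK} showed that such codes can have rate close to one when $\ell\ge2\log_qn+2$. They also gave two very simple encoders. The first works for $n<2\ell$ and imposes one condition on two symbols, which for $q=2$ is a parity check. The second, modelled on marker and watermark codes, begins each block of $\ell$ symbols with a fixed address. Later, Gabrys and Milenkovic \cite{GM} and Elishco \emph{et al.} \cite{EGYM} established rate one for $\ell=\beta\log_qn$ with any $\beta>1$, and Yehezkeally \emph{et al.} \cite{YBMY} reduced the redundancy further. These later encoders search the data for repeated substrings and rewrite them, and so are far from linear.

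It is natural to ask whether the same performance is possible with fixed symbols and parity checks alone. The codes defined in this way are the \emph{affine} codes. They include every scheme that inserts markers or addresses at prescribed positions, adds a fixed watermark, and combines these steps with linear inner and outer codes.

The corresponding question for deletions has been studied. Abdel-Ghaffar \emph{et al.} \cite{AFC} proved that a linear code correcting one deletion has rate at most $1/2$. Cheng \emph{et al.} \cite{CGHL} showed that, for a small constant fraction of deletions, linear codes approach this rate and affine codes approach rate one. For block synchronization by fixed symbols, Levenshtein \cite{Lev} showed that the redundancy grows as the square root of the block length. For profile vectors, we know of no earlier lower bound that is specific to affine or linear codes.

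This paper finds the optimal rates of both classes. At $\ell=2\log_qn+O(1)$, for example, they are $2/3$ for affine codes and $1/2$ for linear codes. For logarithmic read lengths, the affine optimum is reached by one change to the addressing scheme of \cite{CCEK}: each address serves two reads, one on either side. No system of parity checks, local or global, has a better asymptotic rate. We also show that the constant $2$ in the condition $n<2\ell$ is a threshold for affine codes. At $n=(2+\epsilon)\ell$, the single check must give way to $\Theta(\sqrt n)$ checks.

\section{Preliminaries and Main Results}

Fix a prime power $q$ and let $\FF=\FF_q$. Logarithms are to base $q$, and $L\triangleq\log n$. Asymptotic statements refer to $n\to\infty$ with $\ell=\ell(n)$. We write $[i,j]$ for $\{i,i+1,\ldots,j\}$, $\vx[i]$ for the $i$th symbol of a word $\vx$, and $\vx[i,j]$ for $\vx[i]\cdots\vx[j]$. Substrings of length $\ell$ are called \emph{$\ell$-grams} or \emph{reads}. We write $\vx\sim\vx'$ if $\vx$ and $\vx'$ have the same profile vector, that is, the same multiset of $\ell$-grams.

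\begin{defn}
A code $\C\subseteq\FF^n$ is \emph{$\ell$-distinguishable} if $\vx\not\sim\vx'$ for all distinct $\vx,\vx'\in\C$. Its \emph{redundancy} is $n-\log|\C|$ and its \emph{rate} is $(\log|\C|)/n$. It is \emph{affine} if it is a coset of a linear subspace. We denote by $\raff(n,\ell)$ and $\rlin(n,\ell)$ the least redundancy of an affine and of a linear $\ell$-distinguishable code, respectively.
\end{defn}

\begin{exa}\label{exa:one}
Let $2\le\ell\le n<2\ell$. By \cite[Sec.~III]{CCEK}, a word with $\vx[n]\ne\vx[\ell-1]$ shares its profile vector with no other word. The check $\vx[n]-\vx[\ell-1]=1$ therefore gives $\raff(n,\ell)\le1$. This check can fail at $n=2\ell$. For $\ell=3$, both $100101$ and $101001$ satisfy it, and $100101\sim101001$.
\end{exa}

Our main result concerns longer words.

\begin{thm}[Affine codes]\label{thm:aff}\hfill
\begin{enumerate}[(i)]
\item If $\ell\ge L$ and $\ell=o(L^2)$, then
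\begin{equation}\label{eq:sharp}
\raff(n,\ell)=(1+o(1))\frac{nL}{2\ell-L}.
\end{equation}
\item If $\ell\ge256$ and $n\ge2\ell$, then
\begin{equation}\label{eq:sqrt}
\raff(n,\ell)\ge\frac{n-2\ell}{12\sqrt\ell}-2.
\end{equation}
\item Fix $\epsilon>0$. If $L\le\ell\le n/(2+\epsilon)$, then
\begin{equation}\label{eq:order}
\raff(n,\ell)=\Theta\left(\frac{nL}{\ell}+\frac n{\sqrt\ell}\right).
\end{equation}
\end{enumerate}
The upper bounds in (i) and (iii) are attained by explicit codes that only insert fixed symbols into the data.
\end{thm}

\begin{thm}[Linear codes]\label{thm:lin}
If $L\le\ell\le n$, then
\[
\rlin(n,\ell)=\max\left\{\frac{n-\ell}2,\ \frac{nL}\ell\right\}+o(n).
\]
\end{thm}

Section~\ref{sec:constr} contains the construction. Sections~\ref{sec:address} and~\ref{sec:sync} contain the two lower bounds for affine codes, and Section~\ref{sec:lin} proves Theorem~\ref{thm:lin}. The next statement is immediate from the two theorems.

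\begin{cor}[Asymptotic rates]\label{cor:rates}
Fix $\beta>1$ and let $\ell=(\beta+o(1))L$. The largest rate of an $\ell$-distinguishable code tends to $1-1/(2\beta-1)$ among affine codes, and to $\min\{1/2,\,1-1/\beta\}$ among linear codes.
\end{cor}

\begin{rem}\hfill
\begin{enumerate}[(i)]
\item An addressable code in the sense of \cite{CCEK} has $n/\ell$ distinct fixed addresses, so its redundancy is at least $(n/\ell)\log(n/\ell)$. Whatever the address set, its rate in the setting of Corollary~\ref{cor:rates} is at most $1-1/\beta+o(1)$. This is below the affine optimum for every $\beta>1$.
\item Suppose that $n/\ell$ tends to a constant. If the constant is below $2$, then $\raff(n,\ell)\le1$ for large $n$ by Example~\ref{exa:one}. If it is above $2$, then $\raff(n,\ell)=\Theta(\sqrt n)$. Unrestricted codes have bounded redundancy in both cases \cite{GM,EGYM}.
\end{enumerate}
\end{rem}

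\section{Distinct Profile Vectors from Two-Sided Addresses}\label{sec:constr}

We keep the fixed addresses of \cite{CCEK}. To make them recognizable, we use the standard device of a long run that is broken up everywhere else by fixed symbols (see, for example, \cite{CGHL}). The saving comes from decoding both the read that begins with an address and the read that ends with it.

Let $s\ge2$. A word is \emph{spaced} if its symbols at positions $s,2s,3s,\ldots$ equal $1$. A spaced word does not contain $0^s$, and there are $q^{a-\floor{a/s}}$ spaced words of length $a$.

\begin{prop}\label{prop:constr}
Let $n\ge2\ell$, $c=a+s+3\le\ell$, and $M=\ceil{n/(2\ell-c)}$. If $M\le q^{a-\floor{a/s}}$, then fixing at most $Mc+n/s$ coordinates yields an $\ell$-distinguishable code of length $n$.
\end{prop}

\begin{proof}
Take distinct spaced words $\vu_1,\ldots,\vu_M$ of length $a$, and define the addresses $\vc_i=1\,0^s\,1\,\vu_i\,1$ of length $c$. Let $m=\ell-c$. The codewords are
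\[
\vw_0\,\vc_1\,\vw_1\,\vc_2\cdots\vw_{M-1}\,\vc_M\,\vw_M,
\]
where the $\vw_i$ are arbitrary spaced words of prescribed lengths, with $|\vw_0|=|\vw_M|=m$ and $0\le|\vw_i|\le2m$ otherwise. Every total length from $2m+Mc$ to $M(2m+c)\ge n$ can be obtained. If $n<2m+Mc$, then $0<n-(M-1)(2m+c)<c$ because $M\ge2$. In this case we use $M-1$ addresses with the largest allowed lengths and append fewer than $c$ ones. In both cases, at most $Mc+n/s$ coordinates are fixed.

The word $0^s$ occurs once in each address and nowhere else. Hence a read begins with an address exactly when it has $10^s$ at position $1$, and it ends with an address exactly when it has $10^s$ at position $m+1$. The word $\vu_i$ then gives the location of the read. Both reads exist for every address, and together they reveal the $m$ symbols on each side of it. They therefore cover all the $\vw_i$.
\end{proof}

The encoder copies the data into the free coordinates, and the decoder makes one pass over the reads.

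\begin{exa}
Let $q=4$, $\ell=100$, and $n=25600$. With $s=13$ and $a=4$, we have $c=20$ and $M=143$. At most $2860+\floor{22740/13}=4609$ coordinates are fixed, so the rate exceeds $0.819$. The addressable code of \cite{CCEK} has rate about $0.753$ for these parameters.
\end{exa}

\begin{cor}\label{cor:upper}
If $L\le\ell\le n/2$, then $\raff(n,\ell)\le nL/(2\ell-L)+O(n/\sqrt\ell)$.
\end{cor}

\begin{proof}
Take $s=\lceil\sqrt\ell\,\rceil$ and $a=\ceil{sL/(s-1)}$. There are at least $n$ spaced words of length $a$, and $c=L+O(\sqrt\ell)$. If $c>\ell$, then $L/(2\ell-L)=1-O(1/\sqrt\ell)$ and a code with one word suffices. Otherwise, the redundancy is at most $nc/(2\ell-c)+c+n/s$. The derivative of $t/(2\ell-t)$ is at most $2/\ell$ for $t\le\ell$, and $c=O(\sqrt n)=O(n/\sqrt\ell)$. The bound follows.
\end{proof}

\section{A Lower Bound from Basis Exchange}\label{sec:address}

In this section, we prove that every affine code pays the asymptotic cost of these addresses.

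\begin{prop}\label{prop:address}
If $L\le\ell\le L^2$, then $\raff(n,\ell)\ge(1-o(1))\,nL/(2\ell-L)$.
\end{prop}

The idea is to find a large subcode in which each read is either constant or drawn from a short list. Such a subcode has few profile vectors. The difficulty is that a parity check may carry a change in one part of the word to a distant part. An exchange argument controls this effect.

We begin with notation that is also used in Section~\ref{sec:sync}. Let $\C$ be an affine code of redundancy $r$ with an $r\times n$ parity-check matrix. Given $b\le n$, divide the coordinates into $N=\floor{n/b}$ consecutive \emph{blocks} of length $b$, followed by a \emph{tail}. Let $H_i$ consist of the columns in block $i$. For $T\subseteq[1,N]$, put $U_T=\sum_{i\in T}H_i\FF^b$, so that $\dim U_T\le r$. Fix all coordinates outside the blocks of $T$ to their values in one codeword. The contents $\vx_i$ of the blocks of $T$ then complete a codeword exactly when
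\begin{equation}\label{eq:short}
\sum_{i\in T}H_i\vx_i=\vs,
\end{equation}
where $\vs$ is a fixed vector of $U_T$. The following observation is immediate.

\begin{lem}[Replacement]\label{lem:replace}
Suppose that subspaces $V_j\subseteq\FF^b$ satisfy $\sum_{j\in T}H_jV_j=U_T$. Fix $i\in T$, and let $A:\FF^b\to Q=U_T/\sum_{j\ne i}H_jV_j$ be the surjection induced by $H_i$. Then $\dim Q\le\dim V_i$, and the sum is still $U_T$ after $V_i$ is replaced by any subspace $V'$ with $AV'=Q$.
\end{lem}

The replacements can be taken from a short list that does not depend on the code.

\begin{lem}\label{lem:list}
Let $K=\ceil{4b^2\ln q}$. For each $d\in[0,b]$, there is a family $\mathcal V_d$ of at most $K$ subspaces of $\FF^b$ of dimension $d$ such that every linear surjection $A:\FF^b\to\FF^d$ maps some member onto $\FF^d$.
\end{lem}

\begin{proof}
Assume $d\ge1$. For a uniformly random $b\times d$ matrix $G$, the matrix $AG$ is uniform, and so is invertible with probability $\prod_{i=1}^d(1-q^{-i})>1/4$. Take $K$ independent matrices $G$. The probability that they all fail for some $A$ is at most $q^{b^2}(3/4)^K<1$. From a successful outcome, keep the column spaces of the matrices of rank $d$.
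\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:address}]
Let $\C$ be $\ell$-distinguishable, let $n$ be large, and set
\[
b=\ceil{\ell/\sqrt L},\qquad k=\ceil{\ell/b}+1,\qquad D=\floor{L-L^{2/3}}.
\]
Then $k\le\sqrt L+2$ and $\ell\le kb=(1+o(1))\ell$. A \emph{window} is a set of $k$ consecutive blocks. Every read that avoids the tail lies in a window. We use \eqref{eq:short} with $T=[1,N]$ and write $U=U_T$.

\emph{Step 1: the subcode.}
Call $(V_1,\ldots,V_N)$ a \emph{frame} if the $V_i$ are subspaces of $\FF^b$ and $(\vx_i)\mapsto\sum_iH_i\vx_i$ is a bijection from $\prod_iV_i$ to $U$. Any basis of $U$ chosen among the columns gives a frame. Let $d_i=\dim V_i$. A window is \emph{heavy} if the sum of the $d_i$ over it exceeds $D$, and a block is heavy if it lies in a heavy window. Choose a frame that minimizes
\[
\Phi=\sum_{i\text{ heavy}}d_i .
\]
In a frame, the quotient in Lemma~\ref{lem:replace} has dimension exactly $d_i$. Applying Lemmas~\ref{lem:replace} and~\ref{lem:list} to one block at a time, we may assume that $V_i\in\mathcal V_{d_i}$ for all $i$. This does not change $\Phi$.

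Next, choose integers $w_i\in[d_i,b]$ with the largest possible sum $W$, subject to the following condition.
\begin{itemize}
\item[($*$)] If a window contains a block $i$ with $w_i>d_i$, then the sum of the $w_j$ over that window is at most $D$.
\end{itemize}
In particular, $w_i=d_i$ on heavy blocks, and the sum of the $w_j$ over any window that is not heavy is at most $D$. Extend $V_i$ to a subspace $V_i^+$ of dimension $w_i$, by a rule that depends only on the pair $(V_i,w_i)$. All the $V_i^+$ then belong to one list of at most $(b+1)^2K$ subspaces. Let $\C^+\subseteq\C$ be given by the solutions of \eqref{eq:short} in $\prod_iV_i^+$. We have
\begin{equation}\label{eq:size}
\log|\C^+|=W-\dim U\ge W-r.
\end{equation}

\emph{Step 2: all words of $\C^+$ agree on the heavy blocks.}
Let $\sigma:U\to\prod_jV_j$ be the inverse of the frame bijection. We claim that, for $\vv\in V_i^+\setminus V_i$, the vector $(\vy_j)=\sigma(H_i\vv)$ vanishes on all heavy blocks. Note that $w_i>d_i$, so block $i$ is not heavy.

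Suppose that $\vy_j\ne0$ for a heavy block $j$. Replace $V_i$ by $V_i+\FF\vv$, and replace $V_j$ by a complement of $\FF\vy_j$ in $V_j$. The image of the new product contains $H_j\vy_j=H_i\vv-\sum_{t\ne j}H_t\vy_t$, so it is all of $U$. The total dimension is unchanged, and we again have a frame. By ($*$), no window containing $i$ becomes heavy. The dimension sum of any other window does not increase. Thus there is no new heavy block, while $d_j$ has decreased. This contradicts the minimality of $\Phi$ and proves the claim.

Now let $(\vv_i)$ be the difference of two words of $\C^+$. Then $\sum_i\sigma(H_i\vv_i)=0$. Consider the component of this sum in a heavy block $j$. The terms with $\vv_i\notin V_i$ contribute zero by the claim. A term with $\vv_i\in V_i$ equals $\vv_i$ in block $i$ and is zero elsewhere. Since $\vv_j\in V_j^+=V_j$, the component is $\vv_j$. Hence $\vv_j=0$.

\emph{Step 3: $\C^+$ is small.}
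A read that lies in a heavy window is the same for all words of $\C^+$. A read that lies in any other window belongs to a fixed set of at most
\[
Z=kb\,\bigl((b+1)^2K\bigr)^k\,q^D=q^{D+O(\sqrt L\log L)}\le n\,q^{-L^{2/3}/2}
\]
words. Indeed, it is specified by its offset in the window, the $k$ subspaces, and a vector in their product. The reads that meet the tail are determined by the $\ell-1$ symbols before the tail. So $\C^+$ has at most $(n+1)^Zq^\ell$ profile vectors, and \eqref{eq:size} gives
\begin{equation}\label{eq:W}
W-r\le Z\log(n+1)+\ell=o(n/L).
\end{equation}

\emph{Step 4: $W$ is large.}
Mark $w_i$ coordinates in block $i$. If $w_i<b$, then block $i$ lies in a window with at least $D$ marks, since otherwise $w_i$ could be increased. Take a minimal family of such windows that covers all unmarked coordinates of the blocks, and let $t$ be its size. Among three intervals with a common point, one lies in the union of the other two. Hence each coordinate lies in at most two members of the family, and $tD\le2W$. Counting the unmarked coordinates gives
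\[
Nb-W\le t(kb-D)\le\frac{2W(kb-D)}D .
\]
Therefore
\[
W\ge\frac{NbD}{2kb-D}=(1-o(1))\frac{nL}{2\ell-L}.
\]
Since $\ell\le L^2$, we have $nL/(2\ell-L)\ge n/(2L)$, and \eqref{eq:W} completes the proof.
\end{proof}

When $\ell=o(L^2)$, the term $n/\sqrt\ell$ is $o(nL/\ell)$. Corollary~\ref{cor:upper} and Proposition~\ref{prop:address} then give \eqref{eq:sharp}.

\section{A Lower Bound from Periodic Words}\label{sec:sync}

The construction also spends on the order of $n/\sqrt\ell$ symbols on making the addresses recognizable. We now show that this cost is unavoidable too. A short disturbance of a periodic word can be moved by one period without changing the profile vector, and a few checks cannot exclude all short periods.

Let $\Per_p(b)$ be the space of words $\vy\in\FF^b$ with $\vy[i]=\vy[i+p]$ for $1\le i\le b-p$. The proof of the next lemma counts the zeros of a determinant, as in the Wronskian arguments for subspace designs \cite{GK}. Here the substitutions $z\mapsto z^j$ take the place of derivatives.

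\begin{lem}\label{lem:period}
Let $b\ge2$ and let $A:\FF^b\to\FF^d$ be a linear surjection. Then $A$ maps $\Per_p(b)$ onto $\FF^d$ for some $p$ with $1\le p\le(d+1)\sqrt{2b}$.
\end{lem}

\begin{proof}
Assume $d\ge1$. Let $P=\lfloor(d+1)\sqrt{2b}\rfloor\ge(d+\frac12)\sqrt{2b}$, and suppose that every $p\in[1,P]$ fails. Identify a row vector $f\in\FF^b$ with the polynomial $\sum_if[i]z^{i-1}$. It is orthogonal to $\Per_p(b)$ exactly when $z^p-1$ divides $f(z)$. So, for each $p\le P$, the row space of $A$ contains a nonzero multiple of $z^p-1$.

Choose a basis $f_1,\ldots,f_d$ of the row space with degrees $\delta_1<\cdots<\delta_d$, and put
\[
\Delta(z)=\det\bigl(f_i(z^j)\bigr)_{1\le i,j\le d}.
\]
The term of a permutation $\pi$ has degree $\sum_i\pi(i)\delta_i$, and the identity is the only permutation that maximizes this sum. Hence $\Delta\ne0$ and $\deg\Delta<bd(d+1)/2$. If $z^p-1$ divides $f(z)$, then it divides every $f(z^j)$. A row operation therefore shows that $z^p-1$ divides $\Delta$ for all $p\le P$.

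The least common multiple of these polynomials has degree $\sum_{p\le P}\varphi(p)$, where $\varphi$ is Euler's function. To see this in characteristic $\chi$, let $m\le P$ be prime to $\chi$, and let $e$ be the largest integer with $m\chi^e\le P$. Each of the $\varphi(m)$ roots of unity of order $m$ has multiplicity $\chi^e$ in the least common multiple, and $\varphi(m)\chi^e=\sum_{i=0}^e\varphi(m\chi^i)$.

Finally, $2\sum_{p\le P}\varphi(p)-1$ is the number of coprime pairs in $[1,P]^2$, which is at least $P^2(1-\sum_{t\text{ prime}}t^{-2})>P^2/2$. Thus $\deg\Delta>P^2/4>bd(d+1)/2$, a contradiction.
\end{proof}

To distribute the checks among the blocks, we use a special case of the matroid intersection theorem.

\begin{lem}[Edmonds \cite{Edm}]\label{lem:edmonds}
Let $T\subseteq[1,N]$ and let $d$ be a positive integer. The largest number of linearly independent columns that can be chosen from the matrices $H_i$, $i\in T$, with at most $d$ from each, is $\min_{S\subseteq T}\bigl(\dim U_S+d\,|T\setminus S|\bigr)$.
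\end{lem}

\begin{prop}\label{prop:sync}
For every integer $b$ with $2\ell\le b\le n$,
\[
\raff(n,\ell)>\floor{\frac nb}\left(\frac{b-2\ell}{\sqrt{2b}+1}-2\right).
\]
\end{prop}

\begin{proof}
Let $\C$ be an affine code whose redundancy $r$ is at most the right-hand side. Put $N=\floor{n/b}$ and $d=\floor{r/N}+1$. Then
\begin{equation}\label{eq:room}
2\ell+(d+1)(\sqrt{2b}+1)\le b.
\end{equation}
We find two distinct codewords with the same profile vector.

Since $r<dN$, there is an inclusion-minimal set $T$ with $\dim U_T<d|T|$. It is nonempty, and each $S\subsetneq T$ satisfies $\dim U_S+d|T\setminus S|\ge d|T|>\dim U_T$. By Lemma~\ref{lem:edmonds}, $U_T$ has a basis with at most $d$ columns from each block of $T$. Thus $\sum_{i\in T}H_iV_i=U_T$ for subspaces $V_i$ of dimension at most $d$. Applying Lemmas~\ref{lem:replace} and~\ref{lem:period} to one block at a time, we obtain periods $p_i\le(d+1)\sqrt{2b}$ with
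\begin{equation}\label{eq:span}
\sum_{i\in T}H_i\,\Per_{p_i}(b)=U_T.
\end{equation}

For $i\in T$, let $\vt_i\in\FF^b$ be supported on $[\ell,\ell+d-1]$, and let $\vt_i'$ be its shift by $p_i$ places to the right. The family $(\vt_i)$ ranges over a space of dimension $d|T|>\dim U_T$. We can therefore choose it nonzero with $\sum_iH_i(\vt_i-\vt_i')=0$. By \eqref{eq:span}, there are $\vy_i\in\Per_{p_i}(b)$ with $\sum_iH_i\vy_i=\vs-\sum_iH_i\vt_i$. Then $(\vy_i+\vt_i)$ and $(\vy_i+\vt_i')$ both solve \eqref{eq:short}. They give codewords $\vx$ and $\vx'$, which are distinct because $\vt_i'\ne\vt_i$ whenever $\vt_i\ne0$.

By \eqref{eq:room}, $\vt_i$ and $\vt_i'$ vanish on the first and last $\ell-1$ coordinates of the block. So a read that is not contained in a block of $T$ is the same in $\vx$ and $\vx'$. Within block $i$, adding $\vt_i$ to $\vy_i$ affects only the reads that start in $[1,\ell+d-1]$. Adding $\vt_i'$ instead affects only the reads that start $p_i$ places later. Since $\vy_i$ has period $p_i$, the two operations remove the same list of reads and create the same list of reads. Hence $\vx\sim\vx'$.
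\end{proof}

We now complete the proof of Theorem~\ref{thm:aff}. If $2\ell\le n\le6\ell$, take $b=n$ and note that $\sqrt{2n}+1\le12\sqrt\ell$. If $n>6\ell$, take $b=6\ell$. Then $\floor{n/b}\ge n/(12\ell)$, and for $\ell\ge256$,
\[
\frac{4\ell}{\sqrt{12\ell}+1}-2\ge\frac98\sqrt\ell-2\ge\sqrt\ell .
\]
This proves \eqref{eq:sqrt}. The upper bound in \eqref{eq:order} follows from Corollary~\ref{cor:upper}. For the lower bound, we use Proposition~\ref{prop:address} when $\ell\le L^2$, where $nL/\ell$ is the larger term, and \eqref{eq:sqrt} when $\ell>L^2$.

\section{Distinct Profile Vectors from Linear Codes}\label{sec:lin}

\subsection{Lower Bounds}

Let $\C$ be a linear $\ell$-distinguishable code with an $r\times n$ parity-check matrix $H$.

The first bound adapts the shift argument used for deletions in \cite{AFC}. Let $m=n-\ell+1$. The space $\Per_m(n)$ has dimension $m$. Let $\rho$ be the linear map on it that rotates the period by one symbol. This map permutes the $m$ reads, so $\rho\vx\sim\vx$. The solutions of $H\vx=H\rho\vx=0$ in $\Per_m(n)$ form a space of dimension at least $m-2r$. Each solution must satisfy $\rho\vx=\vx$, and so is a constant word. Hence $m-2r\le1$, that is, $r\ge(n-\ell)/2$.

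The second bound is $r\ge nL/\ell-o(n)$. It is trivial for $\ell>L^2$, so let $\ell\le L^2$ and $D=\floor{L-L^{2/3}}$. The words supported on the positions congruent to $1,\ldots,D$ modulo $\ell$ form a space of dimension at least $nD/\ell$. It contains at least $q^{nD/\ell-r}$ codewords, and all their reads belong to one set of at most $\ell q^D$ words. Therefore $nD/\ell-r\le\ell q^D\log(n+1)=o(n)$, as required.

\subsection{Counting Words with Repeated Reads}

For the upper bound, we need to count words in which almost every read is repeated. Two words are \emph{proportional} if one is a nonzero scalar multiple of the other. An occurrence of an $\ell$-gram in $\vy$ is \emph{isolated} if no $\ell$-gram at another position of $\vy$ is proportional to it.

\begin{lem}\label{lem:count}
Let $L\le\ell\le2L$ and $N\in\{n,2n\}$. At most $q^{NL/\ell+o(N)}$ words of length $N$ have no more than $\ell$ isolated $\ell$-grams.
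\end{lem}

\begin{proof}
We describe a random process that outputs each such word $\vy$ with probability at least $q^{-NL/\ell-o(N)}$. It copies from its own past, in the manner of Lempel--Ziv coding \cite{ZL}. All error terms below are uniform in $\vy$.

Let $b=\lfloor\sqrt L\rfloor$ and $k=\floor{L-L^{2/3}}$. Reading $\vy$ cyclically, let $\nu_j(i)$ be the number of positions whose $j$-gram is proportional to the $j$-gram ending at $i$. For $j\in\{k,\ell\}$, put
\[
c_j(i)=\log\frac{\nu_{j-b}(i-b)}{\nu_j(i)}\ge0 .
\]

\emph{Step 1: an entropy estimate.}
Let $X_t=\Lambda\,\vy[I+t]$, where $I\in\mathbb Z_N$ and $\Lambda\in\FF\setminus\{0\}$ are uniform and independent. Let $h_j\le\log(qN)$ be the entropy of $X_1\cdots X_j$. The process is stationary, so the increments $h_j-h_{j-1}$ lie between $0$ and $1$ and do not increase with $j$. The probability that $X_1\cdots X_j$ equals a given nonzero scalar multiple of the $j$-gram ending at $i$ lies between $\nu_j(i)/(qN)$ and $\nu_j(i)/N$. Hence
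\[
\frac1N\sum_{i=1}^Nc_j(i)=h_j-h_{j-b}+O(1).
\]
Put $\alpha=(h_k-h_{k-b})/b$ and $\gamma=(h_\ell-h_{\ell-b})/b$, so that $0\le\gamma\le\alpha\le1$. The first $k-b$ increments are at least $\alpha$, and the next $\ell-k$ are at least $\gamma$. Thus $(k-b)\alpha+(\ell-k)\gamma\le\log(qN)$, and
\[
\frac\ell2(\alpha+\gamma)=L\alpha+(\ell-L)\gamma-\Bigl(L-\frac\ell2\Bigr)(\alpha-\gamma)\le L+o(L).
\]
Since $b\to\infty$, we obtain
\begin{equation}\label{eq:entropy}
\sum_{i=1}^N\frac{c_k(i)+c_\ell(i)}2\le bN\Bigl(\frac L\ell+o(1)\Bigr).
\end{equation}

\emph{Step 2: guessing $b$ symbols.}
For $i\in[\ell,N]$, we guess $\vy[i-b+1,i]$ from $\vy[1,i-b]$ by one of three rules, each used with probability $1/3$. The first rule guesses uniformly. The other two correspond to $j=k$ and $j=\ell$. Rule $j$ chooses $i'\in[\ell,i-1]$ uniformly among the indices for which $\vy[i'-j+1,i'-b]$ is proportional to $\vy[i-j+1,i-b]$. It also chooses a uniform nonzero $\lambda$. It then produces the $b$ symbols in order, each equal to $\lambda$ times the symbol $i-i'$ places earlier. If there is no such $i'$, it produces zeros.

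Let $q^{-g_i}$ be the probability of a correct guess. Always $g_i\le b+\log3$. Partition $[\ell,N]$ into \emph{$j$-classes} according to proportionality of the $j$-grams ending at these indices. If $i$ has $u\ge1$ predecessors in its $j$-class, then rule $j$ succeeds with probability at least $u/(q\,\nu_{j-b}(i-b))$. In that case,
\[
g_i\le c_j(i)+\log\frac{\nu_j(i)}u+\log(3q).
\]
Over a class on which $\nu_j=\nu$, the middle terms sum to at most $\log(\nu^\nu/\nu!)\le\nu\log e$. Over all classes they sum to $O(N)$. At most $q^k$ indices are first in their $k$-class, and at most $\ell$ are alone in their $\ell$-class. The values $g_i$ at these indices sum to $o(N)$.

Hence there are numbers $\varepsilon_i\ge0$ with sum $O(N)$ such that $g_i-\varepsilon_i\le c_k(i)$ for every $i$, and $g_i-\varepsilon_i\le c_\ell(i)$ for at least half of the members of each $\ell$-class. Both $c_k$ and $c_\ell$ are constant on an $\ell$-class. The average of $g_i-\varepsilon_i$ on the class is therefore at most $(c_k+\min\{c_k,c_\ell\})/2$. By \eqref{eq:entropy},
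\[
\frac1b\sum_{i=\ell}^Ng_i\le\frac{NL}\ell+o(N).
\]

\emph{Step 3: the process.}
Choose $i_0\in[\ell,\ell+b-1]$ uniformly and choose the first $i_0-b$ symbols uniformly. Extend the word by guessing at $i_0,i_0+b,i_0+2b,\ldots$, and choose the fewer than $b$ remaining symbols uniformly. For some value of $i_0$, the $g_i$ along this progression sum to at most $NL/\ell+o(N)$. So $\vy$ is produced with probability at least $b^{-1}q^{-\ell-b-NL/\ell-o(N)}$.
\end{proof}

\subsection{Random Parity Checks}

Let $B_1$ be the number of nonzero $\vx\in\FF^n$ with $\vx\sim\lambda\vx$ for some $\lambda\notin\{0,1\}$. Let $B_2$ be the number of linearly independent pairs with $\vx\sim\vx'$. The zero word shares its profile vector with no other word. So the kernel of a uniformly random $r\times n$ matrix fails to be $\ell$-distinguishable with probability at most $B_1q^{-r}+B_2q^{-2r}$. Write $R=\max\{(n-\ell)/2,\,nL/\ell\}$. To finish the proof of Theorem~\ref{thm:lin}, it suffices to show that
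\begin{equation}\label{eq:bad}
B_1\le q^{R+o(n)}\qquad\text{and}\qquad B_2\le q^{2R+o(n)}.
\end{equation}

First let $\ell\le L^2$, and put $\ell'=\min\{\ell,\floor{2L}\}$. Then $nL/\ell'=R+o(n)$. If $\vx\sim\vx'$, the two words have the same set of $\ell'$-grams. An isolated $\ell'$-gram of the concatenation $\vx\vx'$ must therefore cross the junction, and there are fewer than $\ell'$ of these. If $\vx\sim\lambda\vx$ with $\lambda\notin\{0,1\}$, then for each nonzero $\ell'$-gram $\vw$ of $\vx$, the different word $\lambda\vw$ also occurs in $\vx$. So $\vx$ has at most one isolated $\ell'$-gram. Lemma~\ref{lem:count}, applied with $\ell'$, gives \eqref{eq:bad}.

Now let $\ell>L^2$. Cover $[1,n]$ by $\ceil{n/\ell}$ intervals of length $\ell$. If $\vx'\sim\vx$, the read of $\vx'$ on each interval occurs somewhere in $\vx$. Thus $\vx'[i]=\vx[\tau(i)]$ for all $i$, where $\tau$ belongs to a fixed list of at most $n^{\ceil{n/\ell}}=q^{o(n)}$ maps. A word with no repeated $(\ell-1)$-gram shares its profile vector with no other word \cite{Ukk}, and at most $n^2q^{n-\ell+1}$ words have such a repeat. Hence $B_2\le q^{n-\ell+o(n)}$.

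For $B_1$, suppose that $\vx\sim\lambda\vx$ with $\lambda\notin\{0,1\}$. We claim that the first and last $(\ell-1)$-grams of $\vx$ coincide. If they differ, the first is the only $(\ell-1)$-gram that begins more reads than it ends, and the last is the only one that ends more than it begins. Both are then determined by the profile vector. So both are fixed by $\lambda$ and equal zero, a contradiction.

Thus $\vx\in\Per_m(n)$ with $m=n-\ell+1$. For a fixed $\tau$, consider the equations $\lambda\vx[i]=\vx[\tau(i)]$ for $i\in[1,m]$, with indices modulo $m$. In the graph that joins $i$ to $\tau(i)$, each component has at most one degree of freedom. A component with one vertex has none, because $\lambda\ne1$. There are therefore at most $q^{m/2}$ solutions, and $B_1\le q^{(n-\ell)/2+o(n)}$. This proves \eqref{eq:bad} and Theorem~\ref{thm:lin}.

\section{Conclusion}

Over a fixed finite field and at read length $\beta\log_qn$ with $\beta>1$, fixed symbols and parity checks achieve the asymptotic rate $1-1/(2\beta-1)$ and no more. Two-sided addresses attain this rate, and any code of higher rate must be non-affine. For long reads, the affine redundancy rises from at most one symbol when $n<2\ell$ to order $\sqrt n$ when $n=(2+\epsilon)\ell$.

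We have not determined the leading constant in \eqref{eq:order} when $\ell=\Omega(L^2)$, or the order of $\raff(n,\ell)$ when $0\le n-2\ell=o(\ell)$. In the latter range, \eqref{eq:sqrt} shows that bounded redundancy requires $n\le2\ell+O(\sqrt\ell)$. The linear codes of Theorem~\ref{thm:lin} come from a random choice, and we do not have an explicit, efficiently decodable family of the same rate.

\end{document}
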